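\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rf}{\mathrm{f}}
\newcommand{\rt}{\mathrm{t}}

\title{A Short Proof of Finite Ensemble Convergence and Optimal Inflation\\
in a Scalar, Perfect Model Ensemble Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Popov and Sandu studied a scalar square-root ensemble Kalman filter with a perfect linear model, direct observations of constant error variance, and $N\geq3$ Gaussian anomalies. They showed that it approaches the Kalman filter as the number of steps grows, and that inflation and mean correction remove its bias at every step. We give a short proof. The analysis mean and variance are both affine in one number, the weight left on the initial guess. A telescoping sum for this weight gives convergence, and matching its expected value gives the inflation. The proof uses no special functions and no case distinction on the model. It also shows that almost sure convergence needs no growth condition. The statement about bias concerns an ensemble with the correct initial mean and sampling variance, with the step-wise factors evaluated at the sampled initial variance. We show that it can fail if they are evaluated at the exact one.
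\end{abstract}

\section{Introduction}

The purpose of this paper is to prove, from one closed formula and one telescoping sum, the finite ensemble convergence theorems of Popov and Sandu~\cite{PS} for a scalar ensemble Kalman filter.

The ensemble Kalman filter~\cite{Evensen} runs the Kalman filter~\cite{Kalman} on sampled moments. The analysis variance is a concave function of the forecast variance, so sampling makes it too small on average~\cite{vL,SB}. The usual remedy is inflation~\cite{AA}. To study this effect exactly, Popov and Sandu introduced the Scalar Pedagogical Ensemble Kalman Filter (SPEnKF), a square-root filter for a directly observed, perfect, time-varying linear model. Their main result~\cite[Theorems 4.5 and 4.6]{PS} concerns a fixed ensemble of size $N\geq 3$. It says that the first two ensemble moments of the discrepancies from the Kalman mean and variance vanish in the step limit, and that optimal inflation and correction make the first moments vanish at every step. Their proof evaluates these four moments in terms of generalized exponential integrals. It then passes to the limit through a case analysis of the model and weak and strong laws of large numbers, and it obtains the inflation by inverting an exponential integral.

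Several ingredients of a shorter argument are known. Kwiatkowski and Mandel~\cite{KM} base their large ensemble analysis on the fact that a square-root filter is a Kalman filter with random initial data. Raanes, Bocquet and Carrassi~\cite[Section 2.2]{RBC} explain the decay of its sampling error by the forgetting of those data. Bocquet et al.~\cite{Bocquet} prove such forgetting for the covariance by solving the information form of the filter, as we do in Lemma~\ref{lem:closed}. The closest argument to ours is that of Reddy, Apte and Vadlamani~\cite[Theorems 3.4 and 3.6]{RAV}, who build on Ni and Zhang~\cite{NZ}. In continuous time, with bounded coefficients and uniform observability, they show by a Lyapunov function that the propagator of the initial error is square integrable. They deduce almost sure forgetting of the mean from the innovations process and martingale convergence. Lemma~\ref{lem:sum} is a scalar, discrete counterpart of their first step, proved by the telescoping familiar from the Abel--Dini theorem~\cite{Knopp}. More recent time-uniform results treat a stochastic scalar ensemble filter~\cite{DH} and, with high probability over the ensemble, multivariate square-root filters for constant hyperbolic models~\cite{CSW}.

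Our simplification comes from writing both outputs of the filter as affine functions of the weight given to the initial guess. The ensemble enters only through this weight. The observations enter only through a least squares estimate whose variance is bounded. The mean square discrepancies are therefore summable over all steps, and every limit follows because the terms of a convergent series tend to zero. No moment of a discrepancy has to be evaluated, and no law of large numbers or martingale theorem is needed. The growth condition that \cite{PS} imposes for almost sure convergence also disappears.

One point of interpretation is needed. The step-wise factors in~\cite[Theorem 4.4]{PS} are printed in terms of $p_0$, which in the proof of that theorem is the starting variance of the filter being inflated. For the ensemble filter this is the sampled variance, and we read it so. If the exact variance is substituted instead, the claim of zero bias is false in general (Lemma~\ref{lem:literal}).

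Section~\ref{sec:bg} fixes the assumptions. Section~\ref{sec:skf} proves the two facts about the scalar Kalman filter that we need. Section~\ref{sec:spenkf} defines the SPEnKF, recovers its large ensemble limit in passing (subsection~\ref{sub:large}), constructs the inflation factors (subsection~\ref{sub:infl}), and proves the main theorems (subsection~\ref{sub:main}). Section~\ref{sec:concl} concludes. The appendix, on which no proof depends, explains why two of the hypotheses are necessary.

\section{Background}\label{sec:bg}

We work throughout in the setting of~\cite{PS}, and largely keep its notation.

\begin{assumption}[Perfect model]\label{ass:model}
The truth satisfies $x^\rt_{i+1}=m_ix^\rt_i$ for $i\geq0$, where $x^\rt_0$ and the $m_i\neq0$ are arbitrary fixed real numbers.
\end{assumption}

\begin{assumption}[Observations]\label{ass:obs}
The observations $y_i\sim\mathcal N(x^\rt_i,r)$ are independent, and $r>0$.
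\end{assumption}

Set
\begin{equation}
M_i=\prod_{j=0}^{i-1}m_j,\qquad S_i=\sum_{l=0}^iM_l^2,\qquad B_i=\sum_{l=0}^iM_ly_l,\qquad b_i=\frac{B_i}{S_i}.
\end{equation}
Since $M_0=1$, we have $S_i\geq1$ and $|M_i|\leq\sqrt{S_i}\leq S_i$. The number $b_i$ is the least squares estimate of $x^\rt_0$. It has mean $x^\rt_0$ and variance $r/S_i\leq r$. Writing $\E_y$ for expectation over the observations, we thus have, for every real $x$,
\begin{equation}\label{eq:ls}
\E_y\big[(x-b_i)^2\big]\leq v(x):=(x-x^\rt_0)^2+r.
\end{equation}
This is all that the main proofs use about the observations.

\section{The Scalar Kalman Filter (SKF)}\label{sec:skf}

\subsection{Definition of the SKF}

The SKF with input $(x,p)$, where $p>0$, starts from $x^\rf_0=x$ and $p^\rf_0=p$. It alternates the analysis
\begin{equation}\label{eq:analysis}
k_i=\frac{p^\rf_i}{p^\rf_i+r},\qquad x^\ra_i=x^\rf_i+k_i(y_i-x^\rf_i),\qquad p^\ra_i=(1-k_i)p^\rf_i,
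\end{equation}
with the forecast
\begin{equation}\label{eq:forecast}
x^\rf_{i+1}=m_ix^\ra_i,\qquad p^\rf_{i+1}=m_i^2p^\ra_i.
\end{equation}

\subsection{Properties of the SKF}

Define the \emph{prior weight}
\begin{equation}
\lambda_i(p)=\frac{r}{S_ip+r}\in(0,1),
\end{equation}
which is strictly decreasing in both $i$ and $p$. We first show that the input variance acts on the filter only through this weight.

\begin{lemma}\label{lem:closed}
The SKF with input $(x,p)$ satisfies
\begin{equation}\label{eq:closed}
p^\ra_i=\frac{rM_i^2}{S_i}\big(1-\lambda_i(p)\big),\qquad
x^\ra_i=M_i\big(b_i+\lambda_i(p)(x-b_i)\big).
\end{equation}
\end{lemma}
\begin{proof}
The analysis~\eqref{eq:analysis} can be written as $r/p^\ra_i=r/p^\rf_i+1$ and $rx^\ra_i/p^\ra_i=rx^\rf_i/p^\rf_i+y_i$. Hence it adds $M_i^2$ to the quantity $rM_i^2/p_i$, and $M_iy_i$ to the quantity $rM_ix_i/p_i$. The forecast~\eqref{eq:forecast} changes neither quantity. Therefore
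\[
\frac{rM_i^2}{p^\ra_i}=\frac rp+S_i,\qquad \frac{rM_ix^\ra_i}{p^\ra_i}=\frac{rx}{p}+B_i,
\]
and solving for $p^\ra_i$ and $x^\ra_i$ gives~\eqref{eq:closed}.
\end{proof}

The coefficient of $x$ in $x^\ra_i$ is $M_i\lambda_i(p)$. It is square summable for every model.

\begin{lemma}\label{lem:sum}
For every $p>0$,
\begin{equation}
\sum_{i=0}^\infty M_i^2\lambda_i(p)^2\leq\frac rp.
\end{equation}
\end{lemma}
\begin{proof}
Put $\lambda_{-1}=1$. Since $1/\lambda_i-1/\lambda_{i-1}=M_i^2p/r$,
\[
M_i^2\lambda_i^2\leq M_i^2\lambda_{i-1}\lambda_i=\frac rp(\lambda_{i-1}-\lambda_i),
\]
and the right-hand side telescopes.
\end{proof}

\section{The Scalar Pedagogical Ensemble Kalman Filter (SPEnKF)}\label{sec:spenkf}

\subsection{Definition of the SPEnKF}

From now on $x^\ra_i$ and $p^\ra_i$ refer to the SKF with a fixed input $(x_0,p_0)$. The ensemble filter may be given different inputs.

\begin{assumption}[Initial ensemble]\label{ass:ens}
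The SPEnKF starts from a forecast mean $\tilde x_0\in\mathbb R$ and a vector $\mathbf a$ of $N\geq3$ anomalies. These are drawn from $\mathcal N(0,\tilde p_0)$, with $\tilde p_0>0$, independently of each other and of the observations.
\end{assumption}

With $\alpha=N/2$, the condition $N\geq3$ is the standing finite ensemble assumption $1<\alpha<\infty$ of~\cite[Section 4.5]{PS}. It cannot be dropped (Lemma~\ref{lem:small}).

At every stage the SPEnKF estimates the variance by $\hat p=(\mathbf a\cdot\mathbf a)/N$. It updates its mean $\hat x$ by \eqref{eq:analysis} and~\eqref{eq:forecast} with the gain $\hat k_i=\hat p^\rf_i/(\hat p^\rf_i+r)$. It multiplies $\mathbf a$ by $(1-\hat k_i)^{1/2}$ in the analysis and by $m_i$ in the forecast, which multiplies $\hat p$ by $1-\hat k_i$ and by $m_i^2$. Thus $(\hat x,\hat p)$ is the SKF with the random input $(\tilde x_0,\hat p_0)$, where
\begin{equation}\label{eq:G}
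\hat p_0=\tilde p_0G,\qquad NG\sim\chi^2_N,\qquad \E[G]=1,\qquad \E[1/G]=\kappa:=\frac{N}{N-2}=\frac{\alpha}{\alpha-1}.
\end{equation}
As in~\cite{PS}, $\E$ averages over the ensemble with the observations held fixed. We call this filter the \emph{plain} SPEnKF.

\subsection{Analysis of the perturbed problem}

The discrepancies to be studied are $\Delta p_i=\hat p^\ra_i-p^\ra_i$ and $\Delta x_i=\hat x^\ra_i-x^\ra_i$. Suppose that the ensemble analysis at step $i$ equals that of the SKF with input $(\tilde x_0,q_i)$, where $q_i$ depends on the ensemble alone. For the plain filter, $q_i=\hat p_0$. Put
\begin{equation}
g_i=M_i\lambda_i(p_0),\qquad \hat g_i=M_i\lambda_i(q_i).
\end{equation}
Subtracting two copies of~\eqref{eq:closed} gives
\begin{equation}\label{eq:delta}
\Delta p_i=\frac{rM_i}{S_i}(g_i-\hat g_i),\qquad
\Delta x_i=\hat g_i(\tilde x_0-b_i)-g_i(x_0-b_i).
\end{equation}
We also record the effect of scaling the input variance by $t>0$. With $\lambda=\lambda_i(p_0)$,
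\begin{equation}\label{eq:scale}
\lambda_i(tp_0)=\frac{\lambda}{\lambda+(1-\lambda)t},\qquad
\lambda-\lambda_i(tp_0)=(1-\lambda)(t-1)\,\lambda_i(tp_0).
\end{equation}

\subsection{Convergence in the case of a large ensemble}\label{sub:large}

The following bounds imply~\cite[Theorems 4.1 and 4.2]{PS}. They are not used later.

\begin{theorem}
Under Assumptions~\ref{ass:model}, \ref{ass:obs} and~\ref{ass:ens}, the plain SPEnKF with $\tilde x_0=x_0$ and $\tilde p_0=p_0$ satisfies, at every step,
\begin{equation}
\E[\Delta p_i^2]\leq\frac{2r^3}{(N-2)p_0},\qquad
\E[\Delta x_i^2]\leq\frac{2r(x_0-b_i)^2}{(N-2)p_0}.
\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:scale} and Lemma~\ref{lem:sum}, $(g_i-\hat g_i)^2\leq(G-1)^2\hat g_i^2\leq(r/p_0)(G-1)^2/G$. Now $\E[(G-1)^2/G]=\kappa-1=2/(N-2)$. Substitute in~\eqref{eq:delta} and use $|M_i|\leq S_i$.
\end{proof}

\subsection{Optimal inflation factors}\label{sub:infl}

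Whenever inflation is applied, the anomalies are drawn with $\tilde p_0=p_0$, so that $\hat p_0=p_0G$. By~\eqref{eq:delta}, the variance is unbiased at step $i$ exactly when the prior weight is. The factors in the next lemma are therefore the optimal initial factors of~\cite{PS}.

\begin{lemma}\label{lem:theta}
For each $i$ there is a unique $\theta_i>0$ such that
\begin{equation}\label{eq:theta}
\E[\lambda_i(\theta_i\hat p_0)]=\lambda_i(p_0).
\end{equation}
Moreover $1<\theta_i<\theta_{i+1}<\kappa$, and $\theta_i\to\kappa$ as $S_i\to\infty$.
\end{lemma}
\begin{proof}
For $0\leq\lambda\leq1$ and $t>0$, let $f(\lambda,t)=(t-1)/d$ with $d=\lambda+(1-\lambda)t$. Let $F(\lambda,\theta)=\E[f(\lambda,\theta G)]$. By~\eqref{eq:scale}, equation~\eqref{eq:theta} says that $F(\lambda_i(p_0),\theta_i)=0$.

We have $\partial_tf=1/d^2$ and $\partial_\lambda f=(t-1)^2/d^2$, so $1-1/t\leq f\leq t-1$. Hence $F$ is finite, continuous by dominated convergence, and strictly increasing in each variable. For $0<\lambda<1$, \eqref{eq:G} gives
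\[
F(\lambda,1)<F(1,1)=0=F(0,\kappa)<F(\lambda,\kappa).
\]
So $F(\lambda,\cdot)$ has a unique root, which lies in $(1,\kappa)$ and increases strictly as $\lambda$ decreases. As $\lambda\to0$, it tends by continuity to the root $\kappa$ of $F(0,\cdot)$.
\end{proof}

To be unbiased at all steps in a single run, the filter must pass from $\theta_i$ to $\theta_{i+1}$ as it goes. The \emph{inflated} SPEnKF does this just before each analysis $i$, by multiplying the anomalies by $\phi_i^{1/2}$ and adding $\psi_i$ to the mean. Here $\phi_0=\theta_0$, $\psi_0=0$, and
\begin{equation}\label{eq:factors}
\phi_{i+1}=\frac{\theta_{i+1}(S_i\theta_i\hat p_0+r)}{\theta_i(S_i\theta_{i+1}\hat p_0+r)},\qquad
\psi_{i+1}=\frac{M_{i+1}(B_i-S_i\tilde x_0)(\theta_{i+1}-\theta_i)\hat p_0r}{(S_i\theta_{i+1}\hat p_0+r)(S_i\theta_i\hat p_0+r)}.
\end{equation}
These are the factors of~\cite[Theorem 4.4]{PS}, evaluated at the filter's own starting variance $\hat p_0$. Lemma~\ref{lem:theta} gives $1<\phi_{i+1}<\theta_{i+1}/\theta_i<\kappa$.

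\begin{lemma}\label{lem:seq}
The analysis of the inflated SPEnKF at step $i$ equals that of the SKF with input $(\tilde x_0,q_i)$, where $q_i=\theta_i\hat p_0$.
\end{lemma}
\begin{proof}
This holds for $i=0$ by definition. Suppose that it holds for $i$. By~\eqref{eq:closed}, the SKF with input $(\tilde x_0,q)$ has at step $i+1$ the forecast variance and mean
\[
\frac{rM_{i+1}^2}{S_i}\big(1-\lambda_i(q)\big),\qquad M_{i+1}\big(b_i+\lambda_i(q)(\tilde x_0-b_i)\big).
\]
In terms of the prior weight, \eqref{eq:factors} reads
\[
\phi_{i+1}=\frac{1-\lambda_i(q_{i+1})}{1-\lambda_i(q_i)},\qquad
\psi_{i+1}=M_{i+1}\big(\lambda_i(q_{i+1})-\lambda_i(q_i)\big)(\tilde x_0-b_i).
\]
So the factors turn the forecast for $q=q_i$ into the forecast for $q=q_{i+1}$. The analysis step then gives the claim for $i+1$.
\end{proof}

\subsection{Convergence in the case of a finite ensemble}\label{sub:main}

We can now treat the plain and inflated filters together. Both satisfy~\eqref{eq:delta} with $q_i\geq\hat p_0$, and so $|\hat g_i|\leq|M_i|\lambda_i(\hat p_0)$. Lemma~\ref{lem:sum} and~\eqref{eq:G} give
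\begin{equation}\label{eq:key}
\sum_{i=0}^\infty g_i^2\leq\frac r{p_0},\qquad
\sum_{i=0}^\infty\E[\hat g_i^2]\leq\E\left[\frac r{\hat p_0}\right]=\frac{\kappa r}{\tilde p_0}.
\end{equation}
For the inflated filter, \eqref{eq:theta} says in addition that $\E[\hat g_i]=g_i$.

\begin{theorem}[Convergence of the analysis variance]\label{thm:var}
Under Assumptions~\ref{ass:model}, \ref{ass:obs} and~\ref{ass:ens}:
\begin{enumerate}
\item For both the plain and the inflated SPEnKF,
\begin{equation}
\sum_{i=0}^\infty\E[\Delta p_i^2]\leq r^3\left(\frac\kappa{\tilde p_0}+\frac1{p_0}\right).
\end{equation}
In particular $\E[\Delta p_i^2]\to0$ and $\E[\Delta p_i]\to0$ as $i\to\infty$.
\item For the inflated SPEnKF, $\E[\Delta p_i]=0$ at every step.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $|M_i|\leq S_i$, and $g_i$ and $\hat g_i$ have the same sign, \eqref{eq:delta} gives $\Delta p_i^2\leq r^2(\hat g_i^2+g_i^2)$. The bound follows from~\eqref{eq:key}. The terms of a convergent series tend to zero, and $\E[\Delta p_i]^2\leq\E[\Delta p_i^2]$. For the second claim, take expectations in~\eqref{eq:delta} and use $\E[\hat g_i]=g_i$.
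\end{proof}

\begin{theorem}[Convergence of the analysis mean]\label{thm:mean}
Under Assumptions~\ref{ass:model}, \ref{ass:obs} and~\ref{ass:ens}:
\begin{enumerate}
\item For both the plain and the inflated SPEnKF,
\begin{equation}
\E_y\left[\sum_{i=0}^\infty\E[\Delta x_i^2]\right]\leq2r\left(\frac{\kappa\,v(\tilde x_0)}{\tilde p_0}+\frac{v(x_0)}{p_0}\right).
\end{equation}
In particular $\E[\Delta x_i^2]\to0$ and $\E[\Delta x_i]\to0$ as $i\to\infty$, almost surely with respect to the observations, and hence in probability.
\item For the inflated SPEnKF with $\tilde x_0=x_0$, $\E[\Delta x_i]=0$ at every step and for all observations.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:delta},
\[
\E[\Delta x_i^2]\leq2\,\E[\hat g_i^2](\tilde x_0-b_i)^2+2g_i^2(x_0-b_i)^2.
\]
Apply $\E_y$ using~\eqref{eq:ls}, and sum using~\eqref{eq:key}, to obtain the bound. A nonnegative series with finite expectation converges almost surely. Its terms then tend to zero, and $\E[\Delta x_i]^2\leq\E[\Delta x_i^2]$. In the second claim, $\E[\Delta x_i]=(\E[\hat g_i]-g_i)(x_0-b_i)=0$.
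\end{proof}

With the factors read as in~\eqref{eq:factors}, Theorems~\ref{thm:var} and~\ref{thm:mean} contain every assertion of~\cite[Theorems 4.5 and 4.6]{PS}. There, almost sure convergence is asserted under the condition $\limsup_i(i+1)/S_i<\infty$, which we have not needed.

\section{Conclusions}\label{sec:concl}

For a perfect scalar linear model with direct observations, the finite ensemble behavior of the SPEnKF is determined by the prior weight. The propagated weight is square summable, which gives convergence in the step limit for every model and every $N\geq3$. The mean and the variance are both affine in the weight, which explains why one sequence $\theta_i$ removes both biases when the initial mean is correct.

The main proofs use little about the distributions involved. They need only that $G$ is positive and nonconstant with $\E[G]=1$ and $\E[1/G]<\infty$, and that the observation errors are centered and uncorrelated with variance $r$. They do rely on the absence of model error and on the state being scalar.

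\appendix

\section{Necessity of two hypotheses}

We first justify the use of the sampled variance in the step-wise factors.

\begin{lemma}\label{lem:literal}
Let $N\geq3$ and $p_0=r=1$, and replace $\hat p_0$ by $p_0$ in~\eqref{eq:factors}. Then $\E[\Delta p_1]<0$ for all sufficiently large $m_0$.
\end{lemma}
\begin{proof}
The factor is now the constant $\phi_1=\theta_1(\theta_0+1)/(\theta_0(\theta_1+1))>1$. Two analysis steps give
\[
\frac1{p^\ra_1}=1+\frac2{m_0^2},\qquad
\frac1{\hat p^\ra_1}=1+\frac Z{m_0^2},\qquad
Z=\frac1{\phi_1}\left(1+\frac1{\theta_0G}\right)\leq1+\frac1G,
\]
and hence
\[
m_0^2\,\Delta p_1=\frac{2}{1+2/m_0^2}-\frac{Z}{1+Z/m_0^2}.
\]
As $m_0\to\infty$, $\theta_0$ stays fixed and $\theta_1\to\kappa$, by Lemma~\ref{lem:theta}. Dominated convergence gives
\[
m_0^2\,\E[\Delta p_1]\to2-\frac{(\kappa+1)(\theta_0+\kappa)}{\kappa(\theta_0+1)}
=-\frac{(\kappa-1)(\kappa-\theta_0)}{\kappa(\theta_0+1)}<0.\qedhere
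\]
\end{proof}

\begin{remark}
Factors that remove both biases without depending on the sampled ensemble do exist, and can be chosen one step at a time. The map $\phi\mapsto\E[\phi\hat p^\rf_i/(\phi\hat p^\rf_i+r)]$ increases continuously from $0$ to $1$. So one constant $\phi_i$ gives $\E[\hat k_i]=k_i$, and then $\E[\Delta p_i]=r\,\E[\hat k_i-k_i]=0$. The expected analysis mean is affine in $\psi_i$ with slope $1-k_i>0$. So one value of $\psi_i$, depending on $y_0,\dots,y_i$, gives $\E[\Delta x_i]=0$.
\end{remark}

Finally, Theorem~\ref{thm:mean} does not extend to smaller ensembles.

\begin{lemma}\label{lem:small}
Let $N\in\{1,2\}$, $m_i=2$, $\tilde p_0=p_0=r=1$, and $\tilde x_0=x_0\neq x^\rt_0$. For the plain SPEnKF, $\E[\Delta x_i^2]$ does not tend to zero in probability.
\end{lemma}
\begin{proof}
The density of $G$ is at least some $c>0$ on $(0,1]$, so the event $G\leq1/S_i$ has probability at least $c/S_i$. On this event $\lambda_i(G)\geq1/2$, whereas $\lambda_i(1)\leq1/6$ for $i\geq1$. Since $M_i^2\geq3S_i/4$, \eqref{eq:delta} gives $\E[\Delta x_i^2]\geq(c/12)(x_0-b_i)^2$ for $i\geq1$. But $b_i\to x^\rt_0\neq x_0$ in probability, because its variance $r/S_i$ tends to zero.
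\end{proof}

\end{document}
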